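\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ootimes}{\otimes\cdots\otimes}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\spn}{span}
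\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\title{\bf Entanglement entropy determines the generic degree\\ of the Nullstellensatz hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace is \emph{$\X$-tangled} if it avoids a variety $\X$ of pure states. Derksen, Johnston and Lovitz showed that, for many choices of $\X$, a generic subspace of relative codimension $\eps$ is certified to be $\X$-tangled at a constant level of the Nullstellensatz hierarchy. We ask which property of $\X$ this constant measures. For varieties of $m$-partite states that are invariant under local operations and have bounded local ranks, it measures the largest sum of single-party entropies of a state in $\X$. Writing this sum as $\log F$, we prove the following.
\begin{itemize}
\item As the local dimensions tend to infinity and then $\eps\to0$, the least level $k$ that suffices satisfies $\eps k^{m-1}\to F\,(m-1)^{m-1}/m^m$. No subspace of the same dimension is certified earlier.
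\item The same law holds for bosons and fermions, with an extra factor $m!/m^m$.
\item The level is asymptotic to $r^2/(4\eps)$ for Schmidt rank $r$. Equally explicit formulas hold for border rank, Slater determinants, and tensor network states on any graph.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Fix $m\geq2$, and let $\H=\H_1\ootimes\H_m$ be a finite dimensional complex Hilbert space of dimension $N$. Given a variety $\X$ of pure states, a subspace $\U\subseteq\H$ is \emph{$\X$-tangled} if no unit vector $\psi\in\U$ has $\psi\psi^*\in\X$. Derksen, Johnston and Lovitz~\cite{DJL} study this property through the \emph{Nullstellensatz hierarchy}. Its $k$-th level (or \emph{degree}) is the linear system that tests whether
\begin{equation}\label{eq:test}
\X^k\cap\U^{\otimes k}=\{0\},\qquad\text{where}\quad \X^k:=\spn\{\psi^{\otimes k}:\psi\psi^*\in\X\}.
\end{equation}
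A subspace is $\X$-tangled exactly when it passes some level. For the standard varieties of entanglement theory, they prove that a generic subspace of codimension $\eps N$ passes at a level independent of $N$. The test costs $N^{O(k)}$ operations, so this level governs the exponent in the running time.

Most of these varieties come in families with growing local dimensions. Fix a finite dimensional Hilbert space $V=V_1\ootimes V_m$ and a nonempty Zariski closed set $Y\subseteq V$, $Y\neq\{0\}$, that is invariant under $G=\GL(V_1)\times\dots\times\GL(V_m)$. Whenever $\dim\H_i\geq\dim V_i$ for all $i$, let
\begin{equation}\label{eq:family}
\X=\{\psi\psi^*:\ \psi=(A_1\ootimes A_m)T,\ \ T\in Y,\ \ A_i\in\Hom(V_i,\H_i),\ \ \norm{\psi}=1\}.
\end{equation}
We call $\X$ a variety of \emph{bounded local rank}. It may be singular or reducible.

\begin{example}\label{ex:list}
The following have bounded local rank: product states, states of Schmidt rank or border rank at most $r$, matrix product states of bond dimension $r$, the closure of the tensor network states of bond dimension $r$ on any graph, and the closure of any SLOCC class.
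\end{example}

\begin{question}\label{q}
Which property of $\X$ determines the level at which a generic subspace is certified to be $\X$-tangled?
\end{question}

For worst case subspaces and Cohen--Macaulay varieties, the corresponding property is the Castelnuovo--Mumford regularity~\cite[Theorem 1.11]{DJL}. We show that for generic subspaces it is an entropy.

\subsection{The generic degree}

Let $h$ be the von Neumann entropy, with natural logarithms, and let $\sigma_i$ denote the $i$-th marginal of an $m$-partite operator $\sigma$. Define
\begin{equation}\label{eq:F}
F=F(\X):=\max_{\rho\in\X}\ \exp\big(h(\rho_1)+\dots+h(\rho_m)\big),
\qquad c_m:=\frac{(m-1)^{m-1}}{m^m}.
\end{equation}
Every state in $\X$ is the image of a unit vector of $Y$ under local isometries, so $F$ depends only on $Y$. When $Y$ is the orbit closure of a tensor, $F^{1/m}$ is the \emph{quantum functional} of that tensor with uniform weights~\cite{CVZ}.

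The \emph{generic degree} is the least $k$ for which a generic subspace of codimension $\lfloor\eps N\rfloor$ satisfies~\eqref{eq:test}. Let $\underline k(\eps)$ and $\overline k(\eps)$ be its limit inferior and limit superior as $\min_i\dim\H_i\to\infty$. We answer Question~\ref{q} as follows (see Section~\ref{sec:degree}).

\begin{theorem}[Generic degree]\label{thm:main}
For every variety $\X$ of bounded local rank,
\[
\lim_{\eps\to0}\ \eps\,\underline k(\eps)^{m-1}=\lim_{\eps\to0}\ \eps\,\overline k(\eps)^{m-1}=c_mF(\X).
\]
\end{theorem}

Since~\eqref{eq:test} is a Zariski open condition on $\U$, no subspace of the given codimension passes below the generic degree. Table~\ref{table} lists several cases, and we single out two.

\begin{cor}\label{cor}
In the limit of Theorem~\ref{thm:main}, the generic degree for Schmidt rank at most $r$ is asymptotic to $r^2/(4\eps)$. For tensor network states of bond dimension $r$ on a graph with $m$ vertices and $\beta$ bonds, it is asymptotic to $(c_m\,r^{2\beta}/\eps)^{1/(m-1)}$.
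\end{cor}

The degree bounds of~\cite{DJL} are upper bounds, obtained from a criterion on $\dim\X^k$ (Theorem~\ref{thm:djl} below). Tensor network states are treated there through a single bipartite cut, which gives a level of order $1/\eps$. Even with the true growth rate of $\dim\X^k$, the criterion requires $\eps k^{m-1}\geq(\mathrm e^{m-1}-o(1))F$. For $m=2$ this overestimates the level by the factor $4\mathrm e\approx10.9$.

Finer results were known for bipartite product states at level two, where the largest certifiable relative dimension lies between $1/2$ and $1/\sqrt2$~\cite{DWW}, improving on~\cite{JLV}. For Schmidt rank $r$, the generic degree is the degree of regularity of the minors in an overdetermined MinRank problem. The formula for it in~\cite[Section 5]{FSS} assumes a Fr\"oberg-type conjecture, whereas Corollary~\ref{cor} is unconditional. Our theorem gives the leading term as $\eps\to0$. It does not settle that conjecture or give the exact threshold at a fixed level.

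\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
$\X$ & $F(\X)$ & $\lim\eps k^{m-1}$\\
\hline\hline
Schmidt rank $\leq r$ \ ($m=2$) & $r^2$ & $r^2/4$\\ \hline
Border rank $\leq r$ & $r^m$ & $c_m\,r^m$\\ \hline
Matrix product states, bond dimension $r$ & $r^{2(m-1)}$ & $c_m\,r^{2(m-1)}$\\ \hline
Tensor network states, $\beta$ bonds of dimension $r$ & $r^{2\beta}$ & $c_m\,r^{2\beta}$\\ \hline
Closure of the W class & $1/c_m$ & $1$\\ \hline
Bosonic product states & $1$ & $c_m\,m!/m^m$\\ \hline
Fermionic product states & $m^m$ & $c_m\,m!$\\ \hline
\end{tabular}
\caption{The generic degree $k$ for subspaces of relative codimension $\eps$. See Section~\ref{sec:examples}.}\label{table}
\end{table}

\subsection{Bosons and fermions}

For indistinguishable particles, let $\H=S^m(\J)$ and $V=S^m(V_0)$, or let $\H=\Lambda^m(\J)$ and $V=\Lambda^m(V_0)$. Take $Y\subseteq V$ invariant under $G=\GL(V_0)$, and define $\X$ by~\eqref{eq:family} with $A_1=\dots=A_m$. We keep the definition~\eqref{eq:F}, regarding $\H$ as a subspace of $\J^{\otimes m}$, and let $\dim\J\to\infty$.

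\begin{theorem}[Generic degree for indistinguishable particles]\label{thm:identical}
For every such bosonic or fermionic variety,
\[
\lim_{\eps\to0}\ \eps\,\underline k(\eps)^{m-1}=\lim_{\eps\to0}\ \eps\,\overline k(\eps)^{m-1}=\frac{m!}{m^m}\,c_mF(\X).
\]
\end{theorem}

For fermionic product states, this is a statement about generic linear sections of Grassmannians. For bosonic product states, it concerns the degree $mk$ part of an ideal generated by generic forms of degree $m$. The latter is the setting of Fr\"oberg's conjecture~\cite{Fro}, which was recently proven through degree $2m-1$ when there are many variables~\cite{BDL}.

\subsection{An inequality for marginals}

Entropy enters the upper bound through the following inequality (see Section~\ref{sec:marginals}). It says that a state that overlaps with a vector of $Y$ still does so after being replaced by the product of its marginals.

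\begin{theorem}[Marginal inequality]\label{thm:marginal}
For every unit vector $T\in Y$ and every positive semidefinite $\sigma\in\End(V)$,
\[
\ip{T}{(\sigma_1\ootimes\sigma_m)T}\ \geq\ \frac{\ip{T}{\sigma T}^m}{F}.
\]
\end{theorem}

To apply it, we cut each $\H_i$ into blocks. This turns~\eqref{eq:test} into a question about the kernel of a local Hamiltonian on a complete $m$-partite hypergraph (Section~\ref{sec:multilinear}). For product states the result is a generic instance of quantum satisfiability, whose threshold is Shearer's bound~\cite{She,SMLM,HLSZ}. That work suggested our approach, and $c_m$ is Shearer's constant.

When $\X$ contains entangled states, all terms of the Hamiltonian also act on a common auxiliary space of dimension about $F^k$. Terms on disjoint edges then need not commute, and the results on quantum satisfiability do not apply. We instead use Theorem~\ref{thm:marginal} to derive a differential inequality for vectors in the kernel (Section~\ref{sec:kernel}). Above the threshold it has no solution. Below the threshold it bounds $\dim(\X^k\cap\U^{\otimes k})$ from above, and a dimension count in a higher degree converts this into the matching lower bound on the generic degree.

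\section{Background and notation}

In this section we collect the results that we quote. Throughout, $m$, $V$ and $Y$ are fixed, $d=\dim V$, and $\mathrm{poly}(p)$ denotes a polynomial depending only on these data. The particles are distinguishable until Section~\ref{sec:identical}.

\subsection{The Nullstellensatz hierarchy}

Let $R$ be the ring of polynomials on $\H$. For a homogeneous ideal $I$, let $I_k^\perp\subseteq S^k(\H)$ be the annihilator of its degree $k$ part. Then $I(\X)_k^\perp=\X^k$ and $I(\U)_k^\perp=S^k(\U)$, so
\begin{equation}\label{eq:dual}
\X^k\cap\U^{\otimes k}=(I(\X)+I(\U))_k^\perp .
\end{equation}
In particular, a subspace that passes one level passes all later levels. Among subspaces of a given dimension, a generic one minimizes the dimension of~\eqref{eq:dual}.

\begin{theorem}[{\cite[Theorem 6.9]{DJL}}]\label{thm:djl}
Let $I\subseteq R$ be a homogeneous ideal with $\dim I_k^\perp<\binom{N-s+k}{k}$. Then a generic subspace $\U$ of dimension $s$ satisfies $I_k+I(\U)_k=R_k$.
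\end{theorem}

\subsection{Schur--Weyl duality and entanglement polytopes}

For a partition $\mu\vdash p$, let $f_\mu$ be the dimension of the corresponding irreducible representation of $\mathfrak S_p$, and let $\Pi_\mu$ be the isotypic projection on $V_i^{\otimes p}$. It commutes with $B^{\otimes p}$ for every $B\in\End(V_i)$, and it vanishes unless $\mu$ has at most $\dim V_i$ rows. For such $\mu$ we have the standard estimates (see e.g.~\cite{CVZ})
\begin{equation}\label{eq:types}
\tr\Pi_\mu\leq\mathrm{poly}(p)\,f_\mu,\qquad
\frac{\exp(p\,h(\mu/p))}{\mathrm{poly}(p)}\leq f_\mu\leq\exp(p\,h(\mu/p)),
\end{equation}
where $h(\mu/p)$ is the Shannon entropy. For a tuple $\lambda=(\lambda^1,\dots,\lambda^m)$ of partitions of $p$, put $f_\lambda=\prod_if_{\lambda^i}$ and $\Pi_\lambda=\bigotimes_i\Pi_{\lambda^i}$. We say that $\lambda$ \emph{occurs} for $T\in V$ if $\Pi_\lambda T^{\otimes p}\neq0$.

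\begin{fact}[Mumford, Brion~\cite{Nes,Bri}; see also~\cite{WDGC}]\label{fact:polytope}
Let $T\neq0$. The tuples of ordered marginal spectra of the unit vectors in $\overline{G\cdot T}$ form a rational convex polytope. Its rational points are exactly the points $\lambda/p$ for which $\lambda$ occurs for $T$. The tuples that occur, over all $p$, are closed under addition.
\end{fact}

It follows that
\begin{equation}\label{eq:fupper}
f_\lambda\leq F^p\quad\text{whenever $\lambda$ occurs in degree $p$ for some $T\in Y$.}
\end{equation}
Conversely, in every degree $p$ some $\lambda$ with $f_\lambda\geq F^p\exp(-o(p))$ occurs. To see this, take $T$ of maximal entropy and an occurring tuple whose normalization is close to the spectra of $T$. Then add a bounded multiple of a tuple of degree one to a large multiple of this tuple.

\section{Proof of the marginal inequality}\label{sec:marginals}

In this section we prove Theorem~\ref{thm:marginal} by the method of types.

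\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
We may assume that $\ip{T}{\sigma T}>0$. The vector $\phi=\sigma T/\ip{T}{\sigma T}^{1/2}$ satisfies $|\ip{T}{\phi}|^2=\ip{T}{\sigma T}$, and $\phi\phi^*\leq\sigma$ by Cauchy--Schwarz. The left side of the inequality is monotone in $\sigma$, so we may assume that $\sigma=\phi\phi^*$.

Fix $p$. Decompose each $V_i^{\otimes p}$ into isotypic components, and decompose these further into eigenspaces of $\sigma_i^{\otimes p}$. This writes the identity of $V^{\otimes p}$ as a sum of at most $\mathrm{poly}(p)$ orthogonal projections $P=P_1\ootimes P_m$, where $P_i$ belongs to a partition $\lambda^i$ and an eigenvalue $t_i\geq0$. One of them satisfies
\[
|\ip{T}{\phi}|^p\leq\mathrm{poly}(p)\,\norm{PT^{\otimes p}}\,\norm{P\phi^{\otimes p}}.
\]
In particular, its tuple $\lambda$ occurs for $T$. For each $i$,
\[
\norm{P\phi^{\otimes p}}^2\leq\tr(P_i\,\sigma_i^{\otimes p})\leq\mathrm{poly}(p)\,f_{\lambda^i}\,t_i .
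\]
Multiplying these $m$ inequalities and using~\eqref{eq:fupper}, we obtain $\norm{P\phi^{\otimes p}}^{2m}\leq\mathrm{poly}(p)F^p\,t_1\cdots t_m$. Since $\norm{PT^{\otimes p}}\leq1$, it follows that
\[
|\ip{T}{\phi}|^{2mp}\leq\mathrm{poly}(p)\,F^p\,t_1\cdots t_m\norm{PT^{\otimes p}}^2
\leq\mathrm{poly}(p)\,F^p\,\ip{T}{(\sigma_1\ootimes\sigma_m)T}^p .
\]
Taking $p$-th roots and letting $p\to\infty$ proves the theorem.
\end{proof}

\section{Reduction to a multilinear problem}\label{sec:multilinear}

In this section we fix the level $k$ and study the quantities
\[
a_k:=\lim\frac{\dim\X^k}{N^k},\qquad
b_k(\eps):=\limsup\ \min_{\operatorname{codim}\U\leq\eps N}\frac{\dim(\X^k\cap\U^{\otimes k})}{N^k}.
\]
Both limits are taken as $\min_i\dim\H_i\to\infty$. We show that the first exists, and we bound the second in terms of an operator that does not depend on $\H$.

\subsection{The multilinear part of \texorpdfstring{$\X^k$}{X\^{}k}}

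Let $\Sigma=\Sigma_1\sqcup\dots\sqcup\Sigma_m$ be a set of \emph{sites} with $|\Sigma_i|=k$. An \emph{edge} is a set containing one site from each $\Sigma_i$. A \emph{matching} is a set of disjoint edges, and it is \emph{perfect} if it has $k$ edges. Put $V_s=V_i$ for $s\in\Sigma_i$, and let $Y^k=\spn\{T^{\otimes k}:T\in Y\}$. The auxiliary space mentioned in the introduction is the space of invariants
\[
\L_\Sigma:=\Big(Y^k\otimes\bigotimes_{s\in\Sigma}V_s^*\Big)^G\ \subseteq\ V^{\otimes k}\otimes\bigotimes_{s\in\Sigma}V_s^*,
\]
with the inherited inner product. We write $\L_k$ when only $k$ matters. For an edge $e$, let
\[
C_e:\L_\Sigma\to\L_{\Sigma\setminus e}
\]
contract one copy of $V$ with $\bigotimes_{s\in e}V_s^*=V^*$. By symmetry the choice of copy is irrelevant, and $\norm{C_e}^2\leq d$.

We have $\L_k\cong\Hom_G(V^{\otimes k},Y^k)$. So $\dim\L_k$ is the sum of $f_\lambda$ over the irreducible summands of $Y^k$, of which there are at most $\dim S^k(V)\leq(k+1)^d$. By~\eqref{eq:fupper} and its converse,
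\begin{equation}\label{eq:dimL}
F^k\exp(-o(k))\leq\dim\L_k\leq(k+1)^dF^k .
\end{equation}

Now fix $n\geq1$. Decompose each $\H_i$ into \emph{blocks} $\H_s$ of dimension $n$ and a remainder of dimension less than $n$. Rescaling the summands independently defines a torus action that preserves $\X^k$. Choosing $k$ distinct blocks from each party gives a set of sites $\Sigma$, and a weight space $S^k(\H)_\Sigma$ of degree one in each chosen block. The remaining weight spaces are spanned by monomials that use a remainder or use some block twice. For fixed $n$ and $k$, their total dimension is $o(N^k)$.

Write $\H_e=\bigotimes_{s\in e}\H_s$ and $\H_\Sigma=\bigotimes_{s\in\Sigma}\H_s$. For every choice $e$ of one block from each party, pick a subspace $\U_e\subseteq\H_e$. Let $\U$ be the sum of all the $\U_e$ and of all summands of $\H$ that involve a remainder. We call $\U$ a \emph{block subspace}. It is also preserved by the torus.

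\begin{lemma}\label{lem:multilinear}
The weight space $\X^k_\Sigma$ is isomorphic to $\L_\Sigma\otimes\H_\Sigma$. If $p_e\in\End(\H_e)$ has kernel $\U_e$, then the isomorphism identifies $\X^k_\Sigma\cap\U^{\otimes k}$ with the common kernel of the maps $C_e\otimes p_e$, where $e$ ranges over the edges of $\Sigma$.
\end{lemma}

\begin{proof}
We have $S^k(\H)_\Sigma=\bigoplus_\pi\bigotimes_{e\in\pi}\H_e$, with $\pi$ ranging over the perfect matchings of $\Sigma$. Thus its elements are $\H_\Sigma$-valued functions of $\pi$. Such a function lies in $\U^{\otimes k}$ exactly when its value at $\pi$ is killed by $p_e$ for all $\pi$ and all $e\in\pi$.

Let $\psi=(A_1\ootimes A_m)T$, and let $A_s\in\Hom(V_s,\H_s)$ be the blocks of the $A_i$. Up to a fixed scalar, the component of $\psi^{\otimes k}$ in $S^k(\H)_\Sigma$ is the function
\[
\pi\longmapsto\bigotimes_{e\in\pi}\Big(\big(\textstyle\bigotimes_{s\in e}A_s\big)T\Big).
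\]
This is multilinear in the $A_s$. Hence $\X^k_\Sigma=\operatorname{Im}(\mathrm{ev})\otimes\H_\Sigma$, where $\mathrm{ev}$ sends $x\in Y^k\otimes\bigotimes_sV_s^*$ to the function whose value at $\pi$ is the contraction of the $k$ copies of $V$ with the $k$ edges of $\pi$.

The map $\mathrm{ev}$ is $G$-invariant, so by complete reducibility its restriction to $\L_\Sigma$ has the same image. This restriction is injective, because complete contractions span the invariant linear functionals by Schur--Weyl duality. This proves the first claim. For $\pi\ni e$ we have $\mathrm{ev}(x)(\pi)=\mathrm{ev}(C_ex)(\pi\setminus\{e\})$. So the second claim follows from injectivity on $\L_{\Sigma\setminus e}$.
\end{proof}

Taking $n=1$ and counting the choices of $\Sigma$, we obtain
\begin{equation}\label{eq:ak}
a_k=\frac{\dim\L_k}{(k!)^m}.
\end{equation}

\subsection{The limit of large blocks}

Consider words in the edges of $\Sigma$, where two words are identified if they differ by exchanges of adjacent disjoint edges. These form a partially commutative monoid~\cite{CF}. Let $\F$ be the Hilbert space with orthonormal basis $\delta_w$ indexed by this monoid, and let $\varnothing$ be the empty word. Define isometries $\ell_e\delta_w=\delta_{ew}$, and put
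\[
s_e=\ell_e+\ell_e^*,\qquad q_e=\ell_e\ell_e^*.
\]
Let $D(w)$ be the set of edges with which $w$ can begin. Equivalently, $e\in D(w)$ if some occurrence of $e$ in $w$ is preceded only by edges disjoint from $e$. From this description we read off three properties:
\begin{enumerate}
\item $D(w)$ is a matching, and it is empty only for $w=\varnothing$.
\item $q_e$ is the projection onto the span of the $\delta_w$ with $e\in D(w)$.
\item If $e$ and $e'$ are disjoint, then $\ell_e$ commutes with $\ell_{e'}$ and $\ell_{e'}^*$.
\end{enumerate}
The operators $s_e$ are a special case of those in~\cite{BS}, and the following matrix model for them is due to Charlesworth and Collins~\cite{CC}. We include the short argument.

\begin{lemma}\label{lem:gue}
There are Hermitian operators $G_e=G_e^{(n)}$ on $\H_e$, of norm at most $3$, such that for all edges $e_1,\dots,e_p$,
\[
\lim_{n\to\infty}n^{-mk}\tr_{\H_\Sigma}(G_{e_1}\cdots G_{e_p})=\ip{\delta_\varnothing}{s_{e_1}\cdots s_{e_p}\delta_\varnothing}.
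\]
\end{lemma}

\begin{proof}
Take independent GUE matrices with entries of variance $n^{-m}$. By Wick's formula, the expected normalized trace is a sum over the pairings of $\{1,\dots,p\}$ that pair equal edges. Each term factors over the sites. The factor at $s$ is $1$ if the pairs whose edge contains $s$ are noncrossing, and it is $O(n^{-2})$ otherwise. So the limit counts the pairings in which crossing pairs carry disjoint edges. Expanding the right side gives the same count, on pairing each $\ell_e^*$ with the $\ell_e$ whose letter it removes.

The variance of each normalized trace tends to zero by the Gaussian Poincar\'e inequality, and $\norm{G_e}\to2$ in probability. A diagonal argument now gives a deterministic sequence.
\end{proof}

For $0<\eps<1$, choose $t_\eps$ so that the semicircle law on $[-2,2]$ gives mass $\eps$ to $(t_\eps,2]$. Let $g_\eps(t)=\max\{t-t_\eps,0\}$, and define
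\[
M_{k,\eps}:=\sum_eC_e^*C_e\otimes g_\eps(s_e)\quad\text{on }\L_k\otimes\F .
\]
Writing vectors as $v=\sum_wv_w\otimes\delta_w$, we set
\[
\theta_k(\eps):=\sup\{\norm{v_\varnothing}^2:\ v\in\ker M_{k,\eps},\ \norm v\leq1\}.
\]

\begin{prop}\label{prop:transfer}
If $0<\eps'<\eps<1$, then $b_k(\eps)\leq a_k\,\theta_k(\eps')$.
\end{prop}

\begin{proof}
Write $\theta=\theta_k(\eps')$ and $M=M_{k,\eps'}$, and let $P$ be the projection onto $\ker M$. For a unit vector $x\in\L_k$, the vector $v=P(x\otimes\delta_\varnothing)$ satisfies $\norm v^2=\ip{x}{v_\varnothing}\leq\sqrt\theta\,\norm v$. Hence $\norm v^2\leq\theta$.

Let $M^{(n)}=\sum_eC_e^*C_e\otimes g_{\eps'}(G_e)$. These operators are uniformly bounded. By Lemma~\ref{lem:gue} and polynomial approximation, $n^{-mk}$ times the eigenvalue counting measure of $M^{(n)}$ converges weakly. The limit is the sum of the spectral measures of $M$ at the vectors $x\otimes\delta_\varnothing$, with $x$ running over an orthonormal basis of $\L_k$. Since $\{0\}$ is closed,
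\[
\limsup_{n\to\infty}\ n^{-mk}\dim\ker M^{(n)}\leq\theta\dim\L_k .
\]
Moreover, $\ker g_{\eps'}(G_e)\subseteq\H_e$ has codimension $(\eps'+o(1))n^m$.

Let $\eta>0$. By Lemma~\ref{lem:multilinear}, for some $n$ there are subspaces $\U_e$ of codimension $\lfloor\eps n^m\rfloor$ with
\begin{equation}\label{eq:block}
\dim(\X^k_\Sigma\cap\U^{\otimes k})\leq(\theta+\eta)\,n^{mk}\dim\L_k .
\end{equation}
Fix this $n$. Condition~\eqref{eq:block} is Zariski open on a product of Grassmannians. So a block subspace with generic $\U_e$ of this codimension satisfies it for every $\Sigma$ at once. This subspace has codimension at most $\eps N$. There are at most $N^kn^{-mk}/(k!)^m$ choices of $\Sigma$, and the other weight spaces contribute $o(N^k)$. Thus $b_k(\eps)\leq(\theta+\eta)a_k$ by~\eqref{eq:ak}.
\end{proof}

\section{Bounding the kernel}\label{sec:kernel}

In this section we estimate $\theta_k(\eps)$ for large $k$.

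\subsection{A mean-field estimate}

For an edge $e$ and a matching $D$, let $\nu(e,D)$ be the number of edges of $D$ that meet $e$. Fix $0<t<1$ and put $z=1/t-1$. For a unit vector $x\in\L_k$, define
\[
\mathsf A(x,D)=\frac1k\sum_{e\in D}\norm{C_ex}^2,\qquad
\mathsf B(x,D)=\frac1{k^m}\sum_et^{-\nu(e,D)}\norm{C_ex}^2 .
\]

\begin{lemma}\label{lem:meanfield}
As $k\to\infty$ with $t$ fixed, uniformly in $x$ and $D$,
\[
\mathsf A(x,D)\leq\frac{|D|}k+o(1),\qquad
\mathsf B(x,D)\geq\frac{(1+z\,\mathsf A(x,D))^m}{F}-o(1).
\]
\end{lemma}

The proof uses the familiar fact that averages of local observables become classical in the limit (see e.g.~\cite{RW}).

\begin{proof}
Take any sequence of triples $(k,x,D)$ with $k\to\infty$. It suffices to prove both inequalities in the limit along a free ultrafilter. Extend each $D$ to a perfect matching $\pi$. For $B\in\End(V)$, let $B^{(j)}$ denote $B$ acting on the $j$-th copy of $V$, and let $B^{(e)}$ denote the transpose of $B$ acting on $\bigotimes_{s\in e}V_s^*$. On $V^{\otimes k}\otimes\bigotimes_sV_s^*$, define
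\[
P(B)=\frac1k\sum_{j=1}^kB^{(j)},\qquad Q(B)=\frac1k\sum_{e\in\pi}B^{(e)},\qquad Q'(B)=\frac1k\sum_{e\in D}B^{(e)}.
\]
These operators are bounded, and all their commutators have norm $O(1/k)$. In the algebra of bounded sequences of operators modulo null sequences, they therefore generate a commutative unital $C^*$-algebra. The maps $P,Q,Q'$ are positive. So each character of this algebra sends $P(B),Q(B),Q'(B)$ to
\[
\tr(B\rho),\qquad\tr(B\omega),\qquad\tr(B\tau)
\]
for some positive semidefinite $\rho,\omega,\tau\in\End(V)$ with $\tr\rho=1$. The limit of the vector states $x$ is a probability measure on the characters. We write $\E$ for its expectation, and note that $\E\tr\tau=\lim|D|/k$.

\emph{Almost surely $\rho=TT^*$ with $T\in Y$.} This is the argument of~\cite[Theorem 3.2]{DJL}. For $Z\in\End(V^{\otimes p})$, the expectation in $x$ of $Z$ acting on the first $p$ copies tends to $\E\tr(Z\rho^{\otimes p})$. Indeed, for a product operator this follows from the symmetry of $x$ in the copies. Take $Z$ to be the projection onto the orthogonal complement of $Y^p$. It kills $x$, so almost surely $\rho^{\otimes p}$ is supported on $Y^p$ for all $p$. The case $p=2$ shows that $\rho=TT^*$ is pure. Then $T$ satisfies every homogeneous equation of $Y$.

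\emph{Almost surely $\omega_i=\rho_i$ for all $i$.} If $B$ acts only on $V_i$, then $k(P(B)-Q(B))$ is the action of $B$ as an element of the Lie algebra of $G$. It kills the invariant vector $x$. Hence $\E\,|\tr(B(\rho-\omega))|^2=0$.

Now let $E_{ab}$ be the matrix units of an orthonormal product basis of $V$. Averaging over the copy used in the contraction gives
\[
\norm{C_ex}^2=\sum_{a,b}\ip{x}{P(E_{ab})\,E_{ba}^{(e)}\,x}.
\]
Summing over $e\in D$, we obtain
\[
\lim\mathsf A=\E\tr(\rho\tau)=\E\,\ip{T}{\tau T}\leq\E\tr\tau,
\]
which is the first inequality.

For the second, give weight $1/t=1+z$ to the sites covered by $D$, and weight $1$ to the others. Then $t^{-\nu(e,D)}$ is the product of the weights of the sites of $e$, unless $e$ meets some edge of $D$ twice. There are $O(k^{m-1})$ such edges, so replacing $t^{-\nu(e,D)}$ by this product changes $\mathsf B$ by $O(1/k)$. For a product operator $B=B_1\ootimes B_m$, the resulting weighted sum of $k^{-m}B^{(e)}$ over all edges equals $\prod_i(Q+zQ')(B_i)$. Therefore
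\[
\lim\mathsf B=\E\,\Big\langle T,\ \bigotimes_{i=1}^m(\omega_i+z\tau_i)\,T\Big\rangle .
\]
Since $\omega_i=\rho_i$, the operators $\omega_i+z\tau_i$ are the marginals of $\sigma=TT^*+z\tau$. Theorem~\ref{thm:marginal} and Jensen's inequality give
\[
\lim\mathsf B\ \geq\ \frac{\E\,(1+z\ip{T}{\tau T})^m}{F}\ \geq\ \frac{(1+z\lim\mathsf A)^m}{F}.\qedhere
\]
\end{proof}

\subsection{A differential inequality}

On $[0,\infty)$, the function $u\mapsto u/(1+u)^m$ increases to its maximum $c_m$ at $u=1/(m-1)$ and then decreases. Let $y:[0,c_m]\to[0,1/(m-1)]$ be the inverse of its increasing branch. Define
\begin{equation}\label{eq:rate}
J(\alpha):=\int_0^\alpha\frac{y(s)}{s}\,ds=m\log(1+y(\alpha))-(m-1)\,y(\alpha),
\end{equation}
where the integral is evaluated by substituting $s=u/(1+u)^m$.

\begin{theorem}\label{thm:kernel}
Consider a sequence of pairs $(k,\eps)$ with $k\to\infty$ and $\eps k^{m-1}/F\to\alpha\in(0,\infty)$.
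\begin{enumerate}
\item If $\alpha>c_m$, then $\theta_k(\eps)=0$ for all sufficiently large $k$ in the sequence.
\item If $\alpha<c_m$, then $\theta_k(\eps)\leq\exp(-kJ(\alpha)+o(k))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an edge $e$. Every word is uniquely of the form $e^jw$ with $j\geq0$ and $e\notin D(w)$. This identifies $\F$ with $\ell^2(\mathbb N)\otimes\ker\ell_e^*$, and $\ell_e$ with the shift on the first factor. The spectral measure of the shift plus its adjoint at the first basis vector is the semicircle law. So the projection of this basis vector onto the spectral subspace for $[-2,t_\eps]$ has squared norm $1-\eps$. Every $\xi\in\ker g_\eps(s_e)$ therefore satisfies $\norm{(1-q_e)\xi}^2\leq(1-\eps)\norm\xi^2$, that is,
\begin{equation}\label{eq:local}
\norm{q_e\xi}^2\geq\eps\norm\xi^2 .
\end{equation}
The same holds for $\xi$ in the tensor product of this kernel with any Hilbert space.

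Suppose that for infinitely many pairs in the sequence we are given a nonzero $v\in\ker M_{k,\eps}$. All terms of $M_{k,\eps}$ are positive, so $(C_e\otimes g_\eps(s_e))v=0$ for each $e$. Let $N_e$ be the sum of the $q_{e'}$ over the edges $e'$ disjoint from $e$. It commutes with $s_e$, and it multiplies $\delta_w$ by $|D(w)|-\nu(e,D(w))$. Fix $0<t<1$ and apply~\eqref{eq:local} to $\xi=(C_e\otimes t^{N_e/2})v$. This gives
\begin{equation}\label{eq:edge}
\sum_{w:\ e\in D(w)}t^{|D(w)|-1}\norm{C_ev_w}^2\ \geq\ \eps\sum_wt^{|D(w)|-\nu(e,D(w))}\norm{C_ev_w}^2 .
\end{equation}
Define the polynomial
\[
\Phi(t)=\sum_wt^{|D(w)|}\norm{v_w}^2,
\]
and give the word $w$ probability $t^{|D(w)|}\norm{v_w}^2/\Phi(t)$. Let $\bar{\mathsf A}$ and $\bar{\mathsf B}$ be the means of $\mathsf A$ and $\mathsf B$ at $(v_w/\norm{v_w},D(w))$. Summing~\eqref{eq:edge} over all edges yields
\[
\bar{\mathsf A}\geq t\,\eps k^{m-1}\,\bar{\mathsf B}.
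\]
Put $u=z\bar{\mathsf A}$, which lies in $[0,zd]$, and recall that $zt=1-t$. By Lemma~\ref{lem:meanfield} and Jensen's inequality,
\begin{equation}\label{eq:u}
\frac{u}{(1+u)^m}\geq(1-t)\,\alpha-o(1).
\end{equation}

If $\alpha>c_m$, choose $t$ with $(1-t)\alpha>c_m$. Then~\eqref{eq:u} is impossible for large $k$, which proves the first statement.

If $\alpha<c_m$, then~\eqref{eq:u} gives $u\geq y((1-t)\alpha)-o(1)$. The mean of $|D(w)|$ is $t\Phi'(t)/\Phi(t)$, and by Lemma~\ref{lem:meanfield} it is at least $k(\bar{\mathsf A}-o(1))$. Hence, for each fixed $t$,
\[
\frac{\Phi'(t)}{k\,\Phi(t)}\geq\frac{u}{zt}-o(1)\geq\frac{y((1-t)\alpha)}{1-t}-o(1).
\]
The left side is nonnegative, so Fatou's lemma applies and gives
\[
\liminf\ \frac1k\log\frac{\Phi(1)}{\Phi(0)}\ \geq\ \int_0^1\frac{y((1-t)\alpha)}{1-t}\,dt=J(\alpha).
\]
Here $\Phi(1)=\norm v^2$ and $\Phi(0)=\norm{v_\varnothing}^2$. Whenever $\theta_k(\eps)>0$, choose a unit vector $v$ in the kernel with $\norm{v_\varnothing}^2\geq\theta_k(\eps)/2$. The second statement follows.
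\end{proof}

\section{Generic degree bounds}\label{sec:degree}

In this section we prove the two halves of Theorem~\ref{thm:main}. We then treat indistinguishable particles and compute the entries of Table~\ref{table}.

\subsection{The upper bound}

\begin{prop}\label{prop:upper}
We have $\limsup_{\eps\to0}\eps\,\overline k(\eps)^{m-1}\leq c_mF$.
\end{prop}

\begin{proof}
Fix $c_m<\alpha''<\alpha'<\alpha$. Given a small $\eps$, let $k$ be the least integer with $\eps k^{m-1}\geq\alpha F$. Put $\eps'=\alpha'F/k^{m-1}$ and $\eps''=\alpha''F/k^{m-1}$. By Theorem~\ref{thm:kernel}, $\theta_k(\eps'')=0$ once $\eps$ is small enough. Then $b_k(\eps')=0$ by Proposition~\ref{prop:transfer}.

Now keep $\eps$ and $k$ fixed and let the local dimensions grow. There are subspaces $\U'$ of codimension at most $\eps'N$ for which the ideal $I=I(\X)+I(\U')$ has $\dim I_k^\perp=o(N^k)$. Eventually
\[
\dim I_k^\perp<\binom{\lfloor(\eps-\eps')N\rfloor+k}{k}.
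\]
By Theorem~\ref{thm:djl}, some $\U''$ of codimension $\lfloor(\eps-\eps')N\rfloor$ satisfies $I_k+I(\U'')_k=R_k$. The subspace $\U'\cap\U''$ has codimension at most $\eps N$ and passes level $k$. So a generic subspace of codimension $\lfloor\eps N\rfloor$ passes too, and $\overline k(\eps)\leq k$. Letting $\eps\to0$ and then $\alpha\to c_m$ proves the proposition.
\end{proof}

\subsection{The lower bound}

If the hierarchy terminated too early, the coordinate ring of $\X$ would have few generators as a module over the equations of $\U$. We show that these could not span the ring in a somewhat higher degree $L$.

\begin{prop}\label{prop:lower}
We have $\liminf_{\eps\to0}\eps\,\underline k(\eps)^{m-1}\geq c_mF$.
\end{prop}

\begin{proof}
Let $\U$ be a generic subspace cut out by $c=\lfloor\eps N\rfloor$ linear forms, and suppose that it passes level $k$. Then $R/(I(\X)+I(\U))$ vanishes in degrees $k$ and higher. Lift a homogeneous basis of this quotient to $R/I(\X)$. By induction on the degree, the products of these lifts with the monomials in the $c$ linear forms span $R/I(\X)$. By~\eqref{eq:dual}, for every $L\geq k$,
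\[
\dim\X^L\leq\sum_{l<k}\dim(\X^l\cap\U^{\otimes l})\binom{c+L-l-1}{L-l}.
\]
Take $k=\underline k(\eps)$, divide by $N^L$, and let the local dimensions grow along a sequence on which the generic degree equals $k$. We obtain
\begin{equation}\label{eq:count}
1\leq\sum_{l<k}\frac{b_l(\eps)}{a_L}\cdot\frac{\eps^{L-l}}{(L-l)!}.
\end{equation}

Put
\[
K=(F/\eps)^{1/(m-1)},\qquad x_*=c_m^{1/(m-1)},\qquad X=\frac{m}{m-1}\,x_*,\qquad L=\lfloor XK\rfloor .
\]
Suppose that the proposition fails. Then for some $x_0<x_*$ there is a sequence $\eps\to0$ along which $k\leq x_0K$. For each such $\eps$, let $l$ index the largest term of~\eqref{eq:count}. Passing to a subsequence, we may assume that $l/K\to x\in[0,x_0]$. We have
\[
b_l(\eps)\leq a_l\exp\big(-K\,xJ(x^{m-1})+o(K)\big).
\]
For $x=0$ this follows from $b_l(\eps)\leq a_l$. For $x>0$ it follows from Proposition~\ref{prop:transfer} with $\eps'=(1-1/K)\eps$, together with Theorem~\ref{thm:kernel}.

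By~\eqref{eq:dimL} and~\eqref{eq:ak}, $a_l/a_L\leq F^{l-L}(L!/l!)^m\exp(o(K))$. Let $\varphi(s)=s\log s-s$, with $\varphi(0)=0$. Stirling's formula gives $\log j!=j\log K+K\varphi(j/K)+o(K)$ uniformly for $0\leq j\leq L$. Since $\eps=F/K^{m-1}$, the powers of $F$ and of $K$ cancel, and~\eqref{eq:count} becomes
\[
1\leq k\,\exp\big(K\Psi(x)+o(K)\big),
\]
where
\[
\Psi(x)=m\varphi(X)-m\varphi(x)-\varphi(X-x)-xJ(x^{m-1}).
\]
To reach a contradiction, it remains to show that $\Psi<0$ on $[0,x_*)$.

Write $y=y(x^{m-1})$, so that $x^m(1+y)^m=xy$. By~\eqref{eq:rate}, the derivative of $xJ(x^{m-1})$ is $J(x^{m-1})+(m-1)y=m\log(1+y)$. Thus
\[
\Psi'(x)=\log\frac{X-x}{x^m(1+y)^m}=\log\frac{X-x}{xy}.
\]
The function $x(1+y)$ is increasing and equals $X$ at $x_*$. Hence $\Psi'>0$ on $(0,x_*)$. At $x=x_*$ we have $X=x(1+y)$ and $X-x=xy=X^m$, so
\[
\Psi(x_*)=mx\big(\log X-\log x-\log(1+y)\big)-mxy+xy+(m-1)xy=0 .
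\]
As $\Psi$ is continuous on $[0,x_*]$, it is negative on $[0,x_*)$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove Theorem~\ref{thm:main}.

\subsection{Indistinguishable particles}\label{sec:identical}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
Let $\kappa=m^m/m!$. We go through the steps that change.

\emph{Occurring partitions.} Fact~\ref{fact:polytope} holds for $G=\GL(V_0)$ in the following form~\cite{Nes,Bri}: a single partition $\mu\vdash mp$ replaces the tuple $\lambda$, and $\mu/(mp)$ is the spectrum of the one-particle marginal. Hence $f_\mu\leq F^p$ whenever $\Pi_\mu T^{\otimes p}\neq0$ for some $T\in Y$. The converse estimate holds as before.

\emph{The marginal inequality.} Regard $T\in Y$ as a vector in $V_0^{\otimes m}$. The proof of Theorem~\ref{thm:marginal} uses $Y$ only through~\eqref{eq:fupper}, which remains true. Indeed, suppose that a tuple $\lambda$ occurs for $T$. The projections $\Pi_\mu$ commute with $\Pi_\lambda$, so $\Pi_\lambda\Pi_\mu T^{\otimes p}\neq0$ for some $\mu\vdash mp$. Then the representation $\lambda$ of $\mathfrak S_p^m$ appears in the restriction of $\mu$, and $f_\lambda\leq f_\mu\leq F^p$.

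\emph{The multilinear part.} Decompose $\J$ into blocks. A set of sites $\Sigma$ is now a set of $mk$ distinct blocks, with $V_s=V_0$, and every $m$-element subset is an edge. Order the blocks. This identifies $\H_e$ with a summand of $\H$ and fixes the sign of $C_e$. Summands of $\H$ that repeat a block are included in every block subspace.

On $S^k(V)\otimes\bigotimes_sV_s^*$, every complete contraction agrees up to sign with the contraction along a perfect matching. So Lemma~\ref{lem:multilinear}, the estimate~\eqref{eq:dimL} and Proposition~\ref{prop:transfer} hold with the same proofs. Since $N\sim(\dim\J)^m/m!$, counting the choices of $\Sigma$ replaces~\eqref{eq:ak} by
\[
a_k=\frac{(m!)^k\dim\L_k}{(mk)!}=\frac{(F/\kappa)^k}{(k!)^m}\exp(o(k)).
\]

\emph{The mean-field estimate.} There are $\binom{mk}{m}\sim\kappa k^m$ edges, and we normalize $\mathsf B$ by this number instead of $k^m$. Define $P,Q,Q'$ on $\End(V_0^{\otimes m})$. As before, $\rho=TT^*$ with $T\in Y$, and $\lim\mathsf A=\E\,\ip{T}{\tau T}$.

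Let $\bar\omega=\frac1m\sum_i\omega_i$ and $\bar\tau=\frac1m\sum_i\tau_i$. Invariance under $\GL(V_0)$ gives $\bar\omega=\rho_1$. The norm $\norm{C_ex}$ does not depend on the ordering of $e$, and $m$ independent random sites are distinct with probability $1-O(1/k)$. Hence
\[
\lim\mathsf B=\E\,\ip{T}{(\bar\omega+z\bar\tau)^{\otimes m}T}.
\]
Average $\tau$ over conjugation by the permutations of the $m$ factors. This leaves $\ip{T}{\tau T}$ unchanged and makes every marginal equal to $\bar\tau$. So the marginal inequality again yields Lemma~\ref{lem:meanfield}.

Summing~\eqref{eq:edge} now gives $\bar{\mathsf A}\geq(1-o(1))\,t\eps\kappa k^{m-1}\bar{\mathsf B}$. Thus Theorem~\ref{thm:kernel} holds with $F/\kappa$ in place of $F$, as does the estimate for $a_k$. The proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower} go through with this replacement.
\end{proof}

\subsection{Examples}\label{sec:examples}

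For distinguishable particles $F\leq d$, with equality when $Y$ contains a state whose marginals are all maximally mixed. This observation gives the first four rows of Table~\ref{table} and proves Corollary~\ref{cor}.

\begin{example}[Schmidt rank and border rank]
Let $Y$ be the orbit closure of $\sum_{a=1}^re_a^{\otimes m}\in(\C^r)^{\otimes m}$. Then $\X$ consists of the states of border rank at most $r$, and $F=r^m$. For $m=2$, the ideal $I(\X)$ is generated by the minors of size $r+1$. So on a generic space of large matrices of relative codimension $\eps$, the least degree in which these minors generate all forms is $(1+o(1))\,r^2/(4\eps)$.
\end{example}

\begin{example}[Tensor network states]
Take a graph with $m$ vertices and $\beta$ bonds, and place a maximally entangled state of Schmidt rank $r$ on each bond. Let $Y$ be the orbit closure of the resulting tensor $T$. The marginal at vertex $i$ is maximally mixed of rank $r^{\deg i}$, so $F=r^{2\beta}$. A path gives matrix product states, and a grid gives PEPS.

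For trees, $I(\X)$ is generated by the minors of the flattenings along the bonds~\cite{HPSS}, so Theorem~\ref{thm:main} applies to the hierarchy built from these minors. For other graphs, one can run the hierarchy without knowing equations for $\X$. The coefficients of $((A_1\ootimes A_m)T)^{\otimes k}$, as a polynomial in the entries of the $A_i$, span $\X^k$. For fixed $k$ there are polynomially many of them.
\end{example}

\begin{example}[The W class]
Let $w_i\in(\C^2)^{\otimes m}$ be the basis vector with $e_1$ in position $i$ and $e_0$ elsewhere, and let $Y$ be the orbit closure of $\sum_iw_i$. Up to local unitaries, every unit vector in $Y$ has the form $\gamma_0e_0^{\otimes m}+\sum_i\gamma_iw_i$. The smaller eigenvalue of its $i$-th marginal is at most $|\gamma_i|^2$, so these eigenvalues sum to at most $1$. By concavity, the entropy is largest when they all equal $1/m$, as they do for the W state. Hence $F=m^m/(m-1)^{m-1}=1/c_m$, and the generic degree is asymptotic to $\eps^{-1/(m-1)}$.
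\end{example}

\begin{example}[Bosonic and fermionic product states]
For bosonic product states, take $V_0=\C$, so that $F=1$. For fermionic product states, take $V_0=\C^m$ and $Y=\Lambda^m(\C^m)$. A Slater determinant has a maximally mixed marginal of rank $m$, so $F=m^m$. For two particles, the generic degree is therefore asymptotic to $1/(8\eps)$ for bosons, $1/(4\eps)$ for distinguishable particles, and $1/(2\eps)$ for fermions.
\end{example}

\end{document}
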